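# Metadata-Private Messaging Without an Honest Server: Optimal Bandwidth for Long Messages with Setup

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable mixnets hide who talks to whom by passing every message through an honest server. We determine the bandwidth needed when no server is honest and the adversary is passive but computationally unbounded. In our model, each of $n$ senders uploads once and each of $n$ receivers downloads once. A trusted setup, whose traffic is not counted, may depend on the communication pattern but not on the messages.

We show that for sufficiently long messages the cost per user depends on the number $g$ of users who collude with the servers, and need not grow with $n$. For $g=0$, perfect privacy costs two bits of upload and two bits of download per message bit. More generally, the upload and download overheads attainable with perfect privacy for all $n$ form, up to closure, exactly the region $1/u+1/d\le 1$. Against $g$ statically chosen colluders, the optimal overhead is $\Theta(\sqrt g)$ for fixed differential privacy parameters $\epsilon\ge0$ and $0<\delta\le 1/4$. These are capacity results: the protocols use messages of length exponential in a polynomial of $n$.

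## KEYWORDS

anonymous communication, differential privacy, information-theoretic security, lower bounds

## 1 INTRODUCTION

Designers of metadata-private messaging systems trade bandwidth against trust in servers. Vuvuzela [23] needs just one honest server, but each of its servers handles all of the traffic. Stadium [22] divides the traffic among hundreds of servers, and in return needs an honest server in each of its many mixchains. How far can the trust requirement be lowered while each user sends a constant amount and the servers share the work?

With no honest server, the classical unconditional solutions are broadcast and DC-nets [5]. Both cost a factor of order $n$ in bandwidth when $n$ messages are in flight. Homomorphic cryptography avoids this factor, but gives only computational privacy [1, 19]. The factor may look unavoidable, since unconditional private information retrieval (PIR) from one server requires downloading the whole database [6].

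This paper shows that it is avoidable. Messaging differs from PIR in that the writers of the database can help its readers. Our servers apply one fixed public linear map to padded uploads. The route of a message is determined by the secret order in which the users arrange symbols *inside* their own uploads. Colluding users can disclose that order, and we show that the optimal cost is governed by how many of them there are.

The starting point is Stadium's hybrid shuffle, which spends expensive cryptography on a small part of each message and handles the content cheaply. We take that separation to its limit. Everything that does not depend on message content is free, and we ask what the content must cost.

The results have significant restrictions. The protocols need a pattern-dependent setup and one-time pads. Except for one variant, they also need exponentially long messages, so they are not candidates for deployment. They tolerate passive adversaries only. The lower bounds concern unconditional privacy with users who do not relay traffic for each other.

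Within this model, our contributions are:

- **The exact capacity without colluding users.** Perfect privacy is possible for every $n$ with overhead 2. We determine the whole upload–download tradeoff as $n\to\infty$ (Theorems 4.1 and 5.1).
- **Protocols that tolerate $g$ colluding users.** The overhead is $O(g)$ for perfect privacy, and $O(\sqrt{g\log(1/\delta)})$ for statistical distance $\delta$ against static coalitions (Theorems 4.2 and 4.3).
- **A matching lower bound.** Every protocol, linear or not, needs $ud=\Omega(g)$. This holds for differential privacy with constant $\epsilon$, small constant $\delta$ and error, and messages above a constant length (Theorem 5.2).
- **A limit on short messages.** With perfect privacy and constant overhead, the message length must grow with $n$ (Theorem 5.4).

## 2 GOALS

### 2.1 Threat Model

There are $n\ge2$ senders and $n$ receivers, together called *users*. A *pattern* $\pi$ is a set of sender–receiver pairs, called *arcs*, no two of which share a user. We write $\pi(i)=j$ when $(i,j)\in\pi$. A user is *active* if it lies on an arc and *idle* otherwise. The matrix $P_\pi$ has entry $P_\pi(j,i)=1$ for each arc and zeros elsewhere. Sender $i$ holds an $L$-bit payload $x_i$.

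A round has three phases.

1. **Setup.** A dealer who knows $\pi$, but not the payloads, samples a key for each user and a function $F$ for the servers. We write $K$ for all of these. The keys determine encoders $\mathrm{enc}_i$ and decoders $\mathrm{dec}_j$.
2. **Upload.** Each sender, active or idle, uploads $X_i=\mathrm{enc}_i(x_i)\in\{0,1\}^{uL}$.
3. **Download.** The servers compute $(Y_1,\dots,Y_n)=F(X_1,\dots,X_n)$. Receiver $j$ downloads $Y_j\in\{0,1\}^{dL}$.

Private coins, noise messages and payload-independent queries can all be included in $K$. Any interaction among the servers is included in $F$. The protocol has *error* $\beta$ if $\Pr[\mathrm{dec}_j(Y_j)\ne x_i]\le\beta$ for every pattern, arc $(i,j)$ and payload vector.

All parties follow the protocol. The adversary has unlimited computing power and observes every server, every link, and a coalition $C$ of users fixed before setup. Its *view* consists of $F$, all uploads $X$, and the keys of $C$.

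### 2.2 Privacy

**Definition 2.1.** A protocol is *$(g,\epsilon,\delta)$-private* if the following holds. Take any patterns $\pi$ and $\pi'$ that differ by the presence of one arc $(i,j)$, any coalition of at most $g$ users other than $i$ and $j$, and any payload vector. Then for every event $S$,
$$\Pr_{\pi'}[\text{view}\in S]\le e^{\epsilon}\Pr_{\pi}[\text{view}\in S]+\delta .$$
The protocol is *perfect for $g$* if $\epsilon=\delta=\beta=0$.

A two-way conversation consists of two arcs, with each participant acting as both a sender and a receiver. We always assume $g\le 2n-2$. Logarithms are to base 2.

### 2.3 Scalability

We call $u$ and $d$ the upload and download overheads, and $\max(u,d)$ the *overhead*. In our protocols, $F$ acts separately on many slots of the uploads. The slots can be divided among the servers, which then share the load without communicating with each other.

## 3 COMMUNICATION OVERVIEW

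The basic component, a *blind multiplier*, makes the servers apply a matrix $A$ that they never see.

Let $\mathbb F$ be a finite field of characteristic 2, and let $\mathcal M$ be the set of all $n\times n$ matrices over it. Sender $i$ has an input $w_i\in\mathbb F^{\mathcal M}$, that is, one symbol $w_i(M)$ for each matrix $M$. The users know $A$ and a family $R$ of independent uniform pads. For every $M\in\mathcal M$, sender $i$ uploads
$$X_i^0(M)=w_i(M)+R_i^0(M),\qquad X_i^1(M)=w_i(M-A)+R_i^1(M).$$

For $s\in\{0,1\}$, the servers collect these symbols into a column vector $X^s(M)$ and compute $Y^s(M)=MX^s(M)$. Receiver $j$ gets the $j$th coordinate of each result and removes the contribution of the pads. He then subtracts slot $M$ of the first half from slot $M+A$ of the second. This leaves the $j$th coordinate of
$$(M+A)\,w(M)-M\,w(M)=A\,w(M). \tag{1}$$

To anyone who lacks the pads, the uploads are uniform, whatever $A$ and the inputs are. Taking $A=P_\pi$ and $\mathbb F=\mathbb F_2$ gives a perfect protocol for $g=0$ with $u=d=2$ and $L=2^{n^2}$.

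Identity (1) is the basis of two-server PIR [6], where the queries $M$ and $M+A$ go to servers that do not collude. Here the same servers answer every possible query, and the users hide which two answers belong together. The idea of pairing all $M$ with $M+A$ comes from ergodic interference alignment [17] and amortized conditional disclosure of secrets [2, 3].

## 4 DESIGN

This section develops the blind multiplier into our protocols. Appendix A contains the proofs.

### 4.1 Trading Upload for Download

Replacing two-server PIR by the coded PIR of [21] shifts cost between the two directions.

**Theorem 4.1.** *For all $n$ and all integers $a,b\ge1$, there is a perfect protocol for $g=0$ with $u=(a+b)/a$ and $d=(a+b)/b$. For fixed $a$ and $b$, its payload length is $2^{O(n^2)}$.*

### 4.2 Sharing the Pattern Among Groups

A single colluder breaks the protocol of §3, because every user knows $A$. We therefore run many multipliers, each among a public group of users, and split each entry of $P_\pi$ among them. An entry stays hidden if enough groups contain its sender and its receiver but no colluder. Packing many payload blocks into one polynomial keeps the overhead independent of the number of groups.

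Fix a threshold $t\ge0$ and set
$$q=t+1,\qquad N=q^{2n},\qquad D=\lceil N/(eq^2)\rceil,\qquad p=\lceil D/2\rceil .$$
There is one group $k$ for each of the $N$ maps from users to $\{1,\dots,q\}$. Its members are the users mapped to 1. Let $\mathbb F$ be the smallest field of characteristic 2 with at least $N$ elements, and assign distinct points $\alpha_k\in\mathbb F$ to the groups.

**Algorithm 1: Group Protocol**

1. **Share the pattern.** Independently for every sender $i$ and receiver $j$, choose $(A_k(j,i))_{k\ni i,j}$ uniformly among the solutions of
$$\sum_{k\ni i,j}A_k(j,i)\,\alpha_k^{\,h}=P_\pi(j,i)\cdot\mathbf 1[h=p-1],\qquad 0\le h\le 2p-2. \tag{2}$$
The other entries of $A_k$ are zero.
2. **Issue keys.** Sample multiplier pads $R_k$ for each group and an $L$-bit pad $\rho_i$ for each sender. Each active user receives $(A_k,R_k)$ for its own groups. Both ends of an arc $(i,j)$ receive $\rho_i$.
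3. **Upload.** Let $z_i=x_i+\rho_i$ if $i$ is active, and $z_i=\rho_i$ otherwise. Split $z_i$ into blocks $z_{i,0},\dots,z_{i,p-1}\in\mathbb F^{\mathcal M}$. Group $k$ runs a blind multiplier among its members with matrix $A_k$. Sender $i$'s input is $\sum_r z_{i,r}\alpha_k^r$.
4. **Decode.** If $y_{k,j}$ is receiver $j$'s output from group $k$, he computes $\sum_{k\ni j}\alpha_k^{p-1-s}y_{k,j}$ for $s=0,\dots,p-1$. He then removes his partner's pad.
5. **Idle users.** An idle sender's key is just her finished upload, which the dealer can compute. An idle receiver's key is empty.

**Theorem 4.2.** *Algorithm 1 has zero error, overhead at most $4e(t+1)$, and payload length $2^{O(n^3\log(t+2))}$. It satisfies Definition 2.1 with $\epsilon=\delta=0$ for every coalition that has at most $t$ active members and any number of idle members. In particular, it is perfect for $g=t$.*

### 4.3 Making Most Colluders Idle

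Idle colluders cost nothing in Theorem 4.2. We exploit this by running many copies of Algorithm 1, so that each user is active in at most one.

**Algorithm 2: Grid Protocol**

1. Assign each sender to a row, and each receiver to a column, of a $w\times w$ grid. The choices are uniform, independent and public. An arc belongs to the cell in its sender's row and its receiver's column.
2. In each cell, run an independent copy of Algorithm 1 whose pattern consists of that cell's arcs.
3. A sender uploads to the $w$ cells of her row, and a receiver downloads from the $w$ cells of his column. In all other cells a sender is idle, and the dealer gives her upload directly to the servers.

**Theorem 4.3.** *For all $n$ and all integers $g,\lambda\ge1$, there is a $(g,0,2^{-\lambda})$-private protocol with zero error, overhead at most $73\sqrt{g\lambda}$, and payload length $2^{O(n^3\log n)}$.*

Each of these protocols also carries any multiple of its payload length. One reuses the matrices and the grid with fresh pads, and the proofs are unchanged.

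When $g$ is of order $n$, long payloads are unnecessary. A small DC-net in each cell suffices.

**Proposition 4.4.** *For every $L$, every $g$, and every integer $1\le\lambda\le n$, there is a $(g,0,2^{-\lambda})$-private protocol with error $2^{-\lambda}$ and overhead at most $4\sqrt{n\lambda}$.*

## 5 BANDWIDTH ANALYSIS

We now show that these costs are necessary. The bounds allow arbitrary keys, encoders and server functions. Appendix B contains the proofs.

### 5.1 No Colluding Users

**Theorem 5.1.** *Every perfect protocol for $g=0$ satisfies*
$$(u-1)A(A+1)+(d-1)B(B+1)\ge 2AB$$
*for all positive integers $A,B$ with $A+B\le n$. Consequently, the closure of the set of pairs $(u,d)$ attainable for every $n$ is $\{u,d>0: 1/u+1/d\le1\}$.*

Taking $A=B=\lfloor n/2\rfloor$ gives $u+d\ge4-O(1/n)$. The protocol of §3 is therefore asymptotically optimal.

The proof reveals downloads one at a time and measures what they say about a set $S$ of uploads. The download of a receiver whose partner is in $S$ must be informative. By privacy, so must every other download. The total cannot exceed the length of the uploads in $S$.

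### 5.2 Colluding Users

**Theorem 5.2.** *Let $g\le n/2$, and suppose $\eta=\beta+\delta+(2e^\epsilon+2)/L<1$. Every $(g,\epsilon,\delta)$-private protocol with error $\beta$ satisfies*
$$ud\ \ge\ \frac{(1-\eta)^2}{8e^{\epsilon}}\,(g+1).$$

Suppose the adversary knows the encoders of $g$ active senders. After it reads about $r$ random downloads, a further random download adds only about $uL/r$ bits of information on Alice's upload. By privacy, the same is nearly true of Bob's download. Yet Bob can decode. So when $r\gg u$, the random downloads and the keys must already determine most of Alice's payload. By symmetry this holds for all $g+1$ senders, which forces $rd\gtrsim g$.

Theorems 4.3 and 5.2 give our main conclusion. For $g>n/2$, apply the lower bound with $\lfloor n/2\rfloor$ colluders.

**Corollary 5.3.** *Fix $\epsilon\ge0$ and $0<\delta\le1/4$. For sufficiently long payloads, the least overhead of a zero-error $(g,\epsilon,\delta)$-private protocol is $\Theta(\sqrt g)$. The implied constants are independent of $n$ and of $g\ge1$.*

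### 5.3 Payload Length

**Theorem 5.4.** *A perfect protocol for $g=0$ with overhead $c$ and $L\ge12$ satisfies $c^3L2^L=\Omega(n)$. If its encoders are affine over $\mathbb F_2$, then $c^3L^2=\Omega(n)$.*

Thus constant overhead is impossible for payloads of fixed length. The length that this theorem requires is far below the length that our protocols use.

## 6 RELATED WORK

**Systems with honest servers.** Vuvuzela [23], Stadium [22], Atom [15] and XRD [16] need an honest server in each chain or group. Recent analysis of parallel mixnets also relies on uncompromised servers [12]. These four systems handle short messages and active attacks. Our protocols instead remove the assumption on servers. In XRD, each user joins about $\sqrt m$ of $m$ chains so that any two users meet. Our grid uses the same intersection idea.

**Untrusted servers.** Pung [1] uses computational PIR. Non-interactive anonymous routers [4, 19] have our communication structure and a trusted setup that knows the pattern. They are efficient and can also hide senders from their own receivers, but their privacy is computational. Ishai et al. [13] send several PIR shares to one server by assuming an anonymous channel, whereas we assume none. We know of no earlier unconditional protocol in our model whose overhead is independent of $n$.

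**Techniques.** The pairing in §3 is borrowed from [2, 3, 17], and the code in Theorem 4.1 from [21]. Giving each key to a random subset of users is a standard method of key distribution [10]. Packing secrets into one polynomial is due to Franklin and Yung [11]. The proof of Theorem 5.1 uses privacy to exchange entropies between patterns, as PIR converses do [20]. Conditioning on a random sample, as in Theorem 5.2, is familiar from correlation rounding [18].

**Lower bounds.** The anonymity trilemma [8] and its extension to coordinating users [9] relate bandwidth to latency in packet-based models. Kuhn et al. [14] survey these and related bounds. Damgård, Larsen and Nielsen [7] prove communication lower bounds with preprocessing for other functionalities. Our bounds are for messaging itself, allow arbitrary coding across payloads, and are expressed in terms of the number of colluding users.

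## 7 CONCLUSION

Given a setup and long messages, unconditional metadata privacy against a passive adversary needs neither an honest server nor per-user overhead that grows with the population. The optimal overhead tends to 2 for perfect privacy without colluding users. It is $\Theta(\sqrt g)$ against $g$ static colluders at fixed privacy parameters.

Two questions remain open. We do not know whether payloads of polynomial length allow constant overhead. For perfect privacy against $g$ colluders, our bounds leave a gap between $\sqrt g$ and $g$.

## A PROTOCOL PROOFS

### A.1 Proof of Theorem 4.1

Choose distinct points $\alpha_0,\dots,\alpha_{a+b-1}$ in a field of characteristic 2. In this proof, $\mathcal M$ is the set of all matrices with rows indexed by $(j,r)$ and columns by $(i,l)$. Here $j$ is a receiver, $i$ is a sender, $0\le r<a$ and $0\le l<b$. For $0\le s<a+b$, define $E_s\in\mathcal M$ by
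$$E_s\big((j,r),(i,l)\big)=P_\pi(j,i)\cdot\mathbf 1[s=r+l].$$

For each $M\in\mathcal M$, the payload of sender $i$ contains $b$ polynomials $f^M_{i,l}$ of degree less than $a$. In slot $(s,M+E_s)$ she uploads the $b$ values $f^M_{i,l}(\alpha_s)$, each with a fresh pad known to the users. The servers multiply the contents of every slot $(s,M')$ by $M'$. They send the $a$ coordinates $(j,r)$ to receiver $j$.

For each $ab$ payload symbols, a sender uploads $(a+b)b$ symbols and a receiver downloads $(a+b)a$. This gives the stated overheads. The function $F$ is fixed and the uploads are uniform, so privacy is perfect.

For correctness, let $(i,j)\in\pi$, and fix $M$ and $r$. After the pads are removed, coordinate $(j,r)$ of slot $(s,M+E_s)$ equals
$$v(\alpha_s)+\sum_l\mathbf 1[s=r+l]\,f^M_{i,l}(\alpha_s),\qquad v=\sum_{i',l}M\big((j,r),(i',l)\big)f^M_{i',l}.$$
The polynomial $v$ has degree less than $a$, so the $a$ values of $s$ outside $[r,r+b-1]$ determine it. The remaining values then give $f^M_{i,l}(\alpha_{r+l})$ for every $l$. As $r$ varies, receiver $j$ obtains each $f^M_{i,l}$ at $a$ distinct points and can interpolate it. □

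### A.2 Proof of Theorem 4.2

*Counting groups.* Fix a sender $i$, a receiver $j$, and $t'\le t$ other users. The number of groups that contain $i$ and $j$ but none of the others is
$$Nq^{-2}(1-1/q)^{t'}\ge N/(eq^2).$$
This number is an integer, so it is at least $D\ge2p-1$. The coefficients of (2) form a Vandermonde matrix, and any $2p-1$ of its columns are independent. Hence (2) has solutions.

*Correctness.* By (1) and (2), the $s$th block computed by receiver $j$ is
$$\sum_{i,r}z_{i,r}\sum_{k\ni i,j}A_k(j,i)\,\alpha_k^{\,p-1-s+r}=\sum_iP_\pi(j,i)\,z_{i,s}.$$
So he obtains his partner's $z_i$, and from it $x_i$.

*Cost.* Each user belongs to $N/q$ groups and transfers two blocks in each. A payload has $p\ge N/(2eq^2)$ blocks, so the overhead is at most $4eq$. The payload length is $p|\mathbb F|^{n^2}\log|\mathbb F|$, where $|\mathbb F|\le2N$.

*Privacy.* Let two patterns differ in the arc $(i,j)$, with $i,j\notin C$. The active members of $C$ are the same in both. Call a group *exposed* if it contains one of them, and *hidden* otherwise. Under both patterns, the view is the same function of the following four items:

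1. all values $z_{i'}$, and the pads $\rho_{i'}$ for $i'\ne i$;
2. the pads $R_k$ of the exposed groups;
3. the uploads in the hidden groups;
4. the matrices $A_k$ of the exposed groups.

Keys of idle colluders add nothing, because they consist of uploads.

Item 1 has the same law under both patterns, since $z_i$ is uniform and independent of the rest of that item. Item 2 is uniform. Item 3 is uniform and independent of the other items, because its pads occur nowhere else. So the four items are independent, and it remains to consider item 4.

Different matrix positions are sampled independently, and only the constraints on position $(j,i)$ change. At least $2p-1$ hidden groups contain both $i$ and $j$. Therefore every assignment to the exposed entries $A_k(j,i)$ extends to the same number of solutions of (2), whatever its right-hand side. These entries are uniform under both patterns. □

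### A.3 Proof of Theorem 4.3

If $\lambda>g$, use Theorem 4.2 with $t=g$. Otherwise, use Algorithm 2 with $t=2\lambda-2$ and $w=\lceil\sqrt{2eg/\lambda}\,\rceil$. The error is zero, and the overhead is at most
$$w\cdot4e(2\lambda-1)\le 8e(\sqrt{2e}+1)\sqrt{g\lambda}\le73\sqrt{g\lambda}.$$

Let two patterns differ in $(i,j)$, and use the same grid for both. Only the cell of $(i,j)$ has different patterns in the two executions. At most $g$ other arcs touch the coalition. Arcs share no users, so each falls in that cell independently with probability $w^{-2}$. The probability that at least $\lambda$ of them do is at most
$$\binom g\lambda w^{-2\lambda}\le\Big(\frac{eg}{\lambda w^2}\Big)^{\lambda}\le2^{-\lambda}. \tag{3}$$

For every other grid, at most $2\lambda-2$ colluders are active in the cell. Theorem 4.2 and the independence of the copies then give identically distributed views. □

### A.4 Proof of Proposition 4.4

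Use a grid with $w=\lceil\sqrt{2en/\lambda}\,\rceil$ and $\lambda$ slots of $L$ bits per cell. If a cell has at most $\lambda$ arcs, the dealer assigns them distinct slots uniformly at random. Otherwise it assigns none.

Each sender uploads a fresh pad in every slot of her row, and adds her payload in her assigned slot. The servers add up each slot and send the sums to the cell's column. A sender's key is her slot and her pads. A receiver's key is his slot and the sum of that slot's pads. The overhead is $w\lambda\le4\sqrt{n\lambda}$.

By (3) with $n$ in place of $g$, the cell of $(i,j)$ holds fewer than $\lambda$ other arcs, except with probability $2^{-\lambda}$. In that case the arc is delivered if it is present, and its presence does not change the law of the other arcs' slots. The pad of $i$ in its slot affects only the keys of $i$ and $j$. So adding $x_i$ there does not change the law of the view. □

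## B LOWER BOUND PROOFS

Throughout this appendix, payloads are independent and uniform. The subscript $-S$ denotes all senders outside $S$.

### B.1 Proof of Theorem 5.1

Any two patterns are connected by insertions and deletions of single arcs. So the law of $(F,X)$ is the same for all patterns.

Measure entropy in units of $L$ bits. For a set $S$ of $a$ senders and a set $T$ of $b$ receivers, define
$$\varphi(a,b)=\operatorname*{avg}_{S,T}H(Y_T\mid F,X_{-S}),\qquad \psi(a,b)=\operatorname*{avg}_{\pi,S,T}H_\pi(Y_T\mid K,x_{-S}).$$
The first quantity does not depend on the pattern. The second is defined for $a+b\le n$. Its average is over all triples in which $\pi$ has $n$ arcs and $\pi(S)\cap T=\emptyset$.

Clearly $\psi(0,b)=\psi(a,0)=0$. If $\pi(i)=j$, then $(K,Y_j)$ determines $x_i$, so $H(Y_j\mid K,x_i)=H(Y_j\mid K)-1\le d-1$. All partners of $T$ lie outside $S$, and therefore
$$\psi(a,b)\le b(d-1). \tag{4}$$

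Now let $a\ge1$. Draw $(\pi,S,T)$ as in the definition of $\psi(a,b)$, draw $i$ uniformly from $S$, and put $j=\pi(i)$. Since $(K,x_{-S})$ determines $(F,X_{-S})$,
$$\begin{aligned}
H(Y_j\mid Y_T,F,X_{-S})&\ge H_\pi(Y_{T\cup\{j\}}\mid K,x_{-S})-H_\pi(Y_T\mid K,x_{-S})\\
&=1+H_\pi(Y_{T\cup\{j\}}\mid K,x_{-S},x_i)-H_\pi(Y_T\mid K,x_{-S}).
\end{aligned}$$
By symmetry, $(S,T,j)$ is uniform subject to $j\notin T$. Likewise, $(\pi,S\setminus\{i\},T\cup\{j\})$ is uniform among the triples that define $\psi(a-1,b+1)$. Averaging gives
$$\varphi(a,b+1)-\varphi(a,b)\ge1+\psi(a-1,b+1)-\psi(a,b). \tag{5}$$

Sum (5) over $1\le a\le A$ and $0\le b\le A+B-a$. For fixed $a$, the left side telescopes to at most $au$, because $H(Y_T\mid F,X_{-S})\le H(X_S)$.

For fixed $s=a+b$, the right side telescopes as well. Its sum is $s$ when $s\le A$, and $A-\psi(A,s-A)$ when $s>A$. By (4),
$$u\,\frac{A(A+1)}2\ \ge\ \frac{A(A+1)}2+AB-(d-1)\frac{B(B+1)}2 .$$
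This is the stated inequality.

If $(u,d)$ is attainable for every $n$, let $A,B\to\infty$ with $A/B\to\theta$. Then $(u-1)\theta^2+(d-1)\ge2\theta$ for every $\theta>0$. Hence $u,d>1$ and $(u-1)(d-1)\ge1$, which is $1/u+1/d\le1$. Conversely, Theorem 4.1 attains a dense subset of the boundary, and padding gives larger overheads. □

### B.2 A Linking Lemma

An *experiment* draws a pattern $\pi$, a set $\Gamma$ of $g$ senders, and a sender $i\notin\Gamma$ from some joint distribution. It then runs the protocol on $\pi$. Put $\Gamma^+=\Gamma\cup\{i\}$ and
$$O=\big(i,\ \Gamma,\ F,\ (\mathrm{enc}_a)_{a\in\Gamma},\ X\big).$$

**Lemma B.1.** *Let $\mathsf Q$ be an experiment in which all of $\Gamma^+$ is active and $i$ is uniform in $\Gamma^+$ given $(\pi,\Gamma^+)$. Set $J=\pi(i)$ in $\mathsf Q$. Let $\mathsf P$ be any experiment, with $J$ an independent uniform receiver. If*
$$\mathsf Q[(O,J)\in S]\le\kappa\,\mathsf P[(O,J)\in S]+\delta$$
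*for all events $S$, where $\kappa\ge1$, then*
$$1-\beta-\delta-\frac{\kappa+2}{L}\ \le\ 2\sqrt{\frac{\kappa ud}{g+1}} .$$

*Proof.* Write $y^+=\max(y,0)$. We use the following consequence of Jensen's inequality. If $\xi\ge0$ and $\mathbb E\,\xi\le1$, then
$$\mathbb E\,(\log\xi)^+\le\mathbb E\log(1+\xi)\le1. \tag{6}$$

Fix an integer $r\ge1$. In both experiments, independently of everything else, draw a list $\Lambda$ of independent uniform receivers whose length is uniform in $\{0,\dots,r-1\}$. Let
$$Z=\big(i,\ \Gamma,\ F,\ (\mathrm{enc}_a)_{a\in\Gamma},\ X_{-\Gamma^+},\ \Lambda,\ Y_\Lambda,\ J\big).$$

*The test.* Given $Z$ and $X_i$, every download is a known function of $x_\Gamma$. Let $G(\cdot\mid Z,X_i)$ be the law of $Y_J$ when $x_\Gamma$ is uniform among the values that produce $Y_\Lambda$.

The vector $x_\Gamma$ is independent of $(\pi,K,i,\Gamma,\Lambda,J,x_{-\Gamma})$. So in both experiments, $G$ is the conditional law of $Y_J$ given $(Z,X_i)$. It remains so after further conditioning on $(\pi,K,x_{-\Gamma})$. Define
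$$\ell=\log\frac{G(Y_J\mid Z,X_i)}{\mathsf P(Y_J\mid Z)},\qquad f=\min(L,\ell^+).$$
Where $\mathsf P(\cdot\mid Z)$ is undefined, choose any distribution for it. A zero denominator gives $f=L$.

*The test has small expectation.* We have $\mathbb E_{\mathsf P}\,\ell=I_{\mathsf P}(X_i;Y_J\mid Z)$. This is the average of the $r$ terms in the chain rule for the conditional information between $X_i$ and $r$ randomly chosen downloads. It is therefore at most $uL/r$.

Also $\mathbb E_{\mathsf P}\,2^{-\ell}\le1$, so (6) gives $\mathbb E_{\mathsf P}\,\ell^+\le uL/r+1$. The variable $f\in[0,L]$ is a function of $(O,J,\Lambda)$. Integrating the hypothesis over its level sets gives
$$\mathbb E_{\mathsf Q}f\le\kappa(uL/r+1)+\delta L. \tag{7}$$

*A small test makes $x_i$ predictable.* From now on we work in $\mathsf Q$. Let $W=(\pi,K,i,\Gamma,\Lambda,x_{-\Gamma^+},Y_\Lambda)$, which determines $Z$. Define a distribution on payloads, depending only on $W$, by
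$$\mu(x)=\sum_{y:\ \mathrm{dec}_J(y)=x}\mathsf P(y\mid Z).$$
Entropy is at most cross-entropy. Applying this with the equal mixture of $\mu$ and the uniform distribution gives
$$H(x_i\mid W)\le1+\mathbb E\min\big(L,-\log\mu(x_i)\big).$$

When decoding succeeds and $\math{}\mathsf P(Y_J\mid Z)>0$, put $\xi=2^{-\ell}/\mu(x_i)$. Otherwise put $\xi=0$. Given $(W,x_i)$, the download $Y_J$ has law $G$. So $\mathbb E[\xi\mid W,x_i]\le1$ by the definition of $\mu$. In all cases,
$$\min\big(L,-\log\mu(x_i)\big)\le L\cdot\mathbf 1[\text{decoding fails}]+f+(\log\xi)^+ .$$
By (6),
$$H(x_i\mid W)\le2+\beta L+\mathbb E_{\mathsf Q}f. \tag{8}$$

*Few downloads cannot predict many payloads.* Condition on $(\pi,K,\Gamma^+,\Lambda,x_{-\Gamma^+})$. The $g+1$ payloads of $\Gamma^+$ remain independent and uniform, so
$$\sum_{a\in\Gamma^+}I(x_a;Y_\Lambda)\le H(Y_\Lambda)\le(r-1)dL.$$
The index $i$ remains uniform in $\Gamma^+$ and independent of these payloads. Hence
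$$H(x_i\mid W)\ge L-\frac{(r-1)dL}{g+1}. \tag{9}$$

Combining (7), (8) and (9) gives
$$1-\beta-\delta-\frac{\kappa+2}L\le\frac{\kappa u}r+\frac{(r-1)d}{g+1}.$$
Take $r=\lceil\sqrt{\kappa u(g+1)/d}\,\rceil$. If $u=0$, take $r=1$ instead, and if $d=0$, let $r\to\infty$. □

### B.3 Proof of Theorem 5.2

Draw a uniform pattern $\pi_0$ with $g$ arcs. Let $\Gamma$ be its set of active senders, and let $i$ be a uniform idle sender.

Experiment $\mathsf P$ runs $\pi_0$. Experiment $\mathsf Q$ draws a uniform idle receiver $J$ and runs $\pi_0\cup\{(i,J)\}$. The latter is a uniform pattern with $g+1$ arcs, of which $(i,J)$ is a uniform arc. So $\mathsf Q$ meets the requirement of Lemma B.1.

For fixed $(\pi_0,i,J)$, the observation $O$ is a function of the view of the coalition $\Gamma$, and Definition 2.1 applies. Replacing a uniform idle receiver by a uniform receiver costs a factor of at most $n/(n-g)\le2$. The hypothesis of Lemma B.1 therefore holds with $\kappa=2e^\epsilon$. Squaring its conclusion proves the theorem. □

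### B.4 Proof of Theorem 5.4

Correctness forces $c\ge1$. Put $g=\lfloor64c^2\rfloor$. If $g>n/2$, both claims are immediate, so assume otherwise. An encoder can be described in $b\le cL2^L$ bits, or in $b\le cL(L+1)$ bits if it is affine.

In both experiments of Lemma B.1, take $\pi$ uniform with $n$ arcs, and take $(\Gamma,i)$ uniform and independent of $\pi$. Apply the lemma with $\kappa=1$, and with $\delta$ equal to the statistical distance between the two laws of $(O,J)$. It gives $\delta\ge1/2$. By Pinsker's inequality, $I(\pi(i);O)\ge2\delta^2\log e>0.72$.

Now fix $\Gamma$, and let $V=(F,X,(\mathrm{enc}_a)_{a\in\Gamma})$. Perfect privacy makes $(F,X)$ independent of $\pi$, so $I(\pi;V)\le gb$. Let $S$ be any set of $s=\lfloor n/4\rfloor$ senders outside $\Gamma$. The tuple of their partners has entropy at least $s\log(3n/4)$. Hence
$$\sum_{i\in S}I(\pi(i);V)\le s\log n-H\big((\pi(i))_{i\in S}\mid V\big)\le s\log\tfrac43+gb.$$
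Averaging over $\Gamma$ and $S$ gives $0.72s\le0.42s+gb$. Thus $c^2b=\Omega(n)$, and both claims follow. □
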